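# A Short Proof of Optimality for Domain-Aware Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) synthetic data can be generated by sampling from a mixture of a private histogram and a fixed noise distribution. Vithana et al. (2026) showed how public data should determine this mixture: a linear program and a one-dimensional search give parameters that become minimax optimal as the alphabet size $d$ grows. Their proof of optimality passes through a continuity analysis of an implicitly defined privacy threshold. We give a short, self-contained proof that avoids this analysis. Overwriting each synthetic sample with probability at most $1/d$ makes the two smallest noise masses equal, and then the privacy constraint behind the linear program is exact. A single channel supplies the privacy guarantee and every monotonicity property required. The argument also strengthens the theorem: the optimality gap is at most $1/d$ for every $d\ge2$, uniformly in all other parameters.

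## 1. Introduction

Synthetic data lets analysts study a sensitive dataset without seeing its records, and differential privacy (Dwork et al., 2006) limits what the release reveals about any one of them. The randomness that privacy requires costs accuracy. When public data from the same domain is available, it can be used to choose randomness that costs less.

Vithana et al. (2026) study this choice for mechanisms that mix a private histogram with a noise distribution and then sample from the mixture. Privacy is governed by the two smallest noise masses, $N_1\le N_2$. Their main result, Theorem 4.2, solves the conservative design problem in which $N_2$ is replaced by $N_1$, and the solution is asymptotically optimal for the original problem. The full argument occupies their Appendices C, D.1 and E.

In this paper, we prove all of this from the definitions. Our contributions are:

- We prove optimality by one explicit post-processing step. It replaces the continuity analysis and gives a gap of at most $1/d$.
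- We obtain the privacy guarantee and the monotonicity in both the mixing weight and the noise masses from one channel.
- We recover the exact minimax formula and its optimizers, including the fact that the minima are attained.

### 1.1. Related Work

**Domain-aware mixing** is due to Vithana et al. (2026), whose proof is the only earlier one we know. The model, the linear program, the reduction to three symbols and the use of data processing to prove monotonicity are theirs. App. A compares the two proofs.

**DP sampling** from a histogram mixed with uniform noise appears in Wasserman and Zhou (2010). Raskhodnikova et al. (2021) and Cheu and Nayak (2024) bound the sample complexity of releasing one sample and many samples, respectively. Ghoukasian et al. (2025) study minimax-optimal samplers in the local model.

**Mixture decompositions** that separate a shared component from the part depending on one record underlie the privacy blanket (Balle et al., 2019b) and the clone reduction (Feldman et al., 2021; Wang et al., 2023). Our Lemma B.1 adapts this idea. The contraction used for Theorem 4.1(c) is a simple case of amplification by mixing (Balle et al., 2019a).

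**Total variation neighborhoods** and the formula for their upper probabilities are classical in robust statistics (Huber and Strassen, 1973).

## 2. Problem Formulation

Fix integers $d\ge2$ and $n,m\ge1$, and parameters $\varepsilon>0$ and $\delta\in(0,1)$. Let $\Delta_d$ be the set of distributions on $[d]=\{1,\dots,d\}$, and let $\mathbf e_i$ be the point mass at $i$. A private dataset of $n$ records in $[d]$ has normalized histogram $\bar P_{prv}$. A *mechanism* is a pair $(\beta,Q)\in[0,1]\times\Delta_d$, chosen independently of this dataset. It releases $m$ i.i.d. samples from
$$P_{syn}=(1-\beta)\bar P_{prv}+\beta Q. \tag{1}$$
The noise distribution $Q$ is called $P_{nse}$ by Vithana et al. We write $N_1\le N_2$ for its two smallest entries, counted with multiplicity.

**Privacy constraint:** For distributions $U,V$ on a finite alphabet, the hockey-stick divergence between $m$ samples is
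$$E(U,V)=\max_S\big(U^{\otimes m}(S)-e^\varepsilon V^{\otimes m}(S)\big)=\sum_y\big[U^{\otimes m}(y)-e^\varepsilon V^{\otimes m}(y)\big]_+ . \tag{2}$$
A mechanism is $(\varepsilon,\delta)$-DP, or simply *private*, if $E(P_{syn},P'_{syn})\le\delta$ whenever the two underlying datasets differ in one record.

We use the *data processing inequality*: $E(TU,TV)\le E(U,V)$ for every channel $T$. To verify it, fix an event $S$ and put $\varphi(y)=T^{\otimes m}(S\mid y)\in[0,1]$. Then
$$(TU)^{\otimes m}(S)-e^\varepsilon(TV)^{\otimes m}(S)=\sum_y\varphi(y)\big(U^{\otimes m}(y)-e^\varepsilon V^{\otimes m}(y)\big)\le E(U,V). \tag{3}$$

**Utility and the admissible set:** Given a public distribution $\bar P_{pub}\in\Delta_d$ and $\gamma\in(0,1]$, let $\mathcal B=\{P\in\Delta_d:\mathrm{TV}(P,\bar P_{pub})\le\gamma\}$, where TV is total variation distance. The loss of a mechanism is
$$L(\beta,Q)=\max_{P\in\mathcal B}\mathrm{TV}\big(P,(1-\beta)P+\beta Q\big)=\beta R(Q),\qquad R(Q):=\max_{P\in\mathcal B}\mathrm{TV}(P,Q). \tag{4}$$

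**The design problem:** The goal is to approach
$$\mathrm{OPT}=\inf\{L(\beta,Q):(\beta,Q)\text{ is private}\}. \tag{5}$$

## 3. Main Results: Overview and Intuition

The proof uses two channels, one for privacy and one for optimality.

> **Minimum mixing weight (details in Theorem 4.1):** For $d\ge3$, a mechanism is private exactly when $\beta\ge\beta_{min}(N_1,N_2)$. This threshold is non-increasing in both arguments.

**Intuition:** Suppose that one record changes from $i$ to $j$. The change moves mass $(1-\beta)/n$ between these symbols, and it is hidden by the noise placed on them. A pair of distributions on three symbols retains just this information. One channel turns that pair into any pair with a smaller change and more noise.

> **Optimal parameters (details in Theorem 4.2):** Under the conservative constraint $\beta\ge\beta_{min}(N_1,N_1)$, the best mechanism is found by choosing a floor $t$ for the noise masses and solving a linear program. Its loss exceeds $\mathrm{OPT}$ by at most $1/d$.

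**Intuition:** Once the floor is fixed, the two factors of $\beta R(Q)$ can be minimized separately. For optimality, note that the conservative constraint is the true one when $N_1=N_2$. Any private mechanism can be brought into this case by occasionally overwriting a sample with the symbol of least noise mass. This is post-processing, so it preserves privacy. It changes the loss very little because $N_2\le1/(d-1)$. The thresholds $\beta_{min}(N_1,N_2)$ and $\beta_{min}(N_1,N_1)$ never have to be shown to be close.

## 4. Main Results: Technical Details

We first define the threshold. For $\beta\in[0,1]$ and $a,b\ge0$ with $a+b\le1$, put $c=(1-\beta)/n$ and $z=1-c-\beta(a+b)\ge0$. Consider the distributions
$$A=(\beta a+c,\ \beta b,\ z),\qquad B=(\beta a,\ \beta b+c,\ z) \tag{6}$$
on $\{1,2,3\}$, and let $h(\beta,a,b)=E(A,B)$. Grouping the terms of (2) by symbol counts gives, with $0^0=1$,
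$$h(\beta,a,b)=\sum_{\substack{\lambda,\mu\ge0\\ \lambda+\mu\le m}}\frac{m!\,z^{m-\lambda-\mu}}{\lambda!\,\mu!\,(m-\lambda-\mu)!}\Big[(\beta a+c)^\lambda(\beta b)^\mu-e^\varepsilon(\beta a)^\lambda(\beta b+c)^\mu\Big]_+ .$$
This is the function $h_1$ of Vithana et al. The function $H(\beta,a,b)=\max\{h(\beta,a,b),h(\beta,b,a)\}$ is continuous and vanishes at $\beta=1$, so we may define
$$\beta_{min}(a,b)=\min\{\beta\in[0,1]:H(\beta,a,b)\le\delta\}. \tag{7}$$

**Theorem 4.1 (Feasible mixing weights).**

*(a) $H$ is non-increasing in each argument. Hence $H(\beta,a,b)\le\delta$ if and only if $\beta\ge\beta_{min}(a,b)$, and $\beta_{min}$ is non-increasing in each argument.*

*(b) If $\beta\ge\beta_{min}(N_1,N_2)$, then $(\beta,Q)$ is private. For $d\ge3$, the converse also holds.*

*(c) The only possible root of $H(\cdot,a,b)=\delta$ is $\beta_{min}(a,b)$, and it is a root whenever it is positive.*

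The proof is in App. B. Part (c) serves only to match definitions: Vithana et al. use (7) in their proofs and the root of $H=\delta$ in their statement.

Call a mechanism *conservative* if $\beta\ge\beta_{min}(N_1,N_1)$. For $0\le t\le1/d$, let $f(t)$ be the value of the linear program
$$\begin{aligned}\min_{Q\in\Delta_d,\ r\in\mathbb R}\ r\quad\text{s.t.}\quad &r+Q(S)\ge\min\{\bar P_{pub}(S)+\gamma,\,1\}&&\text{for all }\emptyset\ne S\subsetneq[d],\\ &Q_i\ge t&&\text{for all }i\in[d].\end{aligned} \tag{8}$$

**Theorem 4.2 (Optimal parameters up to $1/d$).**

*(a) The following minima are attained and equal:*
$$\min_{(\beta,Q)\text{ conservative}}L(\beta,Q)=\min_{0\le t\le1/d}\beta_{min}(t,t)f(t). \tag{9}$$
*Let $t^*$ minimize the right side, let $Q^*$ solve (8) at $t=t^*$, and put $\beta^*=\beta_{min}(t^*,t^*)$. Then $(\beta^*,Q^*)$ minimizes the left side.*

*(b) Every minimizer $(\beta^*,Q^*)$ of the left side is private and satisfies*
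$$\mathrm{OPT}\le L(\beta^*,Q^*)\le\mathrm{OPT}+\frac1d. \tag{10}$$

The proof is in App. C. Part (a) is Theorem 4.2 of Vithana et al. Part (b) implies their asymptotic optimality statement, in which $d\to\infty$ with $n,m,\varepsilon,\delta$ fixed. In (10), all parameters may vary with $d$.

**Remark 4.3.** For $d\ge3$, the same proof gives a relative bound, which remains informative when $\mathrm{OPT}$ is below $1/d$:
$$L(\beta^*,Q^*)\le\Big(1+\frac{d}{\gamma(d-1)^2}\Big)\mathrm{OPT}. \tag{11}$$
Vithana et al. also state that $\beta_{min}(N_1,N_1)-\beta_{min}(N_1,N_2)\to0$ uniformly in $Q$, in their regime. We do not need this, but App. D proves it along with (11).

The case without public data is $\gamma=1$, where $\mathcal B=\Delta_d$. It gives their Corollary 4.6 (proof in App. E).

**Corollary 4.4 (No public data).** *If $\gamma=1$, the value of (9) is $(1-1/d)\,\beta_{min}(1/d,1/d)$. It is attained by uniform noise with $\beta=\beta_{min}(1/d,1/d)$.*

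## 5. Conclusion

Mixing mechanisms are closed under further mixing, and a small amount of further mixing equalizes the two smallest noise masses. This is why the conservative design of Vithana et al. is nearly optimal, and it bounds the gap by $1/d$ for all parameters.

**Limitations and future work:** As in the original theorem, optimality is within the class (1). The program (8) has exponentially many constraints, and we do not analyze the floor-raising approximations used in place of it in practice. We have not determined whether the order $1/d$ in (10) is sharp.

## A. Additional Details on Related Work

**On the original proof:** The steps correspond as follows.

| Step | Vithana et al. (2026) | This paper |
|---|---|---|
| Privacy and monotonicity | Lemmas C.1–C.5: a likelihood-ratio reduction, then separate channels for each noise mass and for $\beta$ | One channel (Lemma B.1) |
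| Minimax formula | App. E and Lemma E.1 | The same calculation of $R$, then one minimization over a compact set (App. C.1) |
| Optimality | Lemma D.1 and Claim D.2: strict crossing of the level $\delta$, upper and lower semicontinuity of $\beta_{min}$, and uniform convergence of the objectives | One identity, (13) |

The main new step is the last one. Their Lemma C.3 already treats further mixing with $Q$ as post-processing. We mix with a point mass instead, which changes $Q$ and removes the difference between the two design problems.

## B. Proof of Theorem 4.1

We first construct the channel, and then prove the three parts in order. Let $\beta,a,b,c,z,A,B$ be as in (6).

**Lemma B.1.** *Let $\theta\in[0,1]$. Let $U=w+\theta c\,\mathbf e_i$ and $V=w+\theta c\,\mathbf e_j$ be distributions on a finite alphabet, where $w\ge\theta\beta(a\,\mathbf e_i+b\,\mathbf e_j)$ coordinatewise. Then $E(U,V)\le h(\beta,a,b)$.*

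**Proof:** The vector $w-\theta\beta(a\,\mathbf e_i+b\,\mathbf e_j)$ is nonnegative, with total mass $1-\theta c-\theta\beta(a+b)=1-\theta+\theta z$. Write it as $(1-\theta+\theta z)\rho$ for a distribution $\rho$, chosen arbitrarily if the mass is zero.

Define a channel $T$ as follows. With probability $\theta$, it sends $1$ to $i$, $2$ to $j$, and $3$ to a sample from $\rho$. Otherwise it ignores its input and samples from $\rho$. Then
$$TA=\theta(\beta a+c)\,\mathbf e_i+\theta\beta b\,\mathbf e_j+(1-\theta+\theta z)\rho=U,$$
and likewise $TB=V$. Data processing gives the claim. ∎

**Proof of (a):** Let $(\beta',a',b')\ge(\beta,a,b)$ coordinatewise, and choose $\theta\in[0,1]$ with $1-\beta'=\theta(1-\beta)$. The pair (6) for the primed parameters has $c'=\theta c$, so Lemma B.1 applies to it with $w=(\beta'a',\beta'b',z')$. Thus $h(\beta',a',b')\le h(\beta,a,b)$, and the same follows for $H$. The statements about $\beta_{min}$ follow from (7). ∎

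**Proof of (b):** Take two datasets whose differing records are $i\ne j$. Then $P_{syn}=w+c\,\mathbf e_i$ and $P'_{syn}=w+c\,\mathbf e_j$, where $w\ge\beta Q$ collects the noise and the $n-1$ shared records. The pair $(Q_i,Q_j)$ is coordinatewise at least $(N_1,N_2)$ or at least $(N_2,N_1)$. Lemma B.1 with $\theta=1$ gives $E(P_{syn},P'_{syn})\le H(\beta,N_1,N_2)$, which is at most $\delta$ when $\beta\ge\beta_{min}(N_1,N_2)$.

Conversely, let $d\ge3$ and let $(\beta,Q)$ be private. Choose $i\ne j$ with $(Q_i,Q_j)=(N_1,N_2)$, and put all shared records at a third symbol. The map sending $i$ to $1$, $j$ to $2$ and everything else to $3$ takes $(P_{syn},P'_{syn})$ to the pair (6) with $(a,b)=(N_1,N_2)$. By data processing, $h(\beta,N_1,N_2)\le\delta$. Exchanging $i$ and $j$ gives $h(\beta,N_2,N_1)\le\delta$, so $\beta\ge\beta_{min}(N_1,N_2)$. ∎

**Proof of (c):** Let $\beta=\beta_{min}(a,b)$. No root lies below $\beta$. If $\beta'>\beta$, the channel in (a) has $\theta<1$, so it ignores all $m$ inputs with probability $\kappa=(1-\theta)^m>0$. In (3) we therefore have $\varphi=\kappa\rho^{\otimes m}(S)+(1-\kappa)\varphi_1$ with $0\le\varphi_1\le1$. The constant term contributes $\kappa\rho^{\otimes m}(S)(1-e^\varepsilon)\le0$. Hence $H(\beta',a,b)\le(1-\kappa)H(\beta,a,b)<\delta$, and no root lies above $\beta$. If $\beta>0$, then $H(0,a,b)>\delta>H(1,a,b)$, so a root exists. ∎

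## C. Proof of Theorem 4.2

### C.1. Proof of the Minimax Formula

We have $\mathrm{TV}(P,Q)=\max_S\,(P(S)-Q(S))$. It suffices to use nonempty proper sets $S$, since complementary sets give opposite values. For such a set, every $P\in\mathcal B$ satisfies $P(S)\le\min\{\bar P_{pub}(S)+\gamma,1\}$. Equality is attained by starting from $\bar P_{pub}$ and moving mass $\min\{\gamma,\bar P_{pub}(S^c)\}$ from $S^c$ to a point of $S$. Exchanging the maxima over $P$ and $S$ gives
$$R(Q)=\max_{\emptyset\ne S\subsetneq[d]}\Big(\min\{\bar P_{pub}(S)+\gamma,\,1\}-Q(S)\Big). \tag{12}$$
So $R(Q)$ is the least $r$ allowed in (8), and $f(t)=\min\{R(Q):N_1\ge t\}$.

The continuous function $\beta R(Q)$ attains its minimum on the nonempty compact set
$$K=\{(t,\beta,Q)\in[0,1/d]\times[0,1]\times\Delta_d:\ t\le N_1,\ H(\beta,t,t)\le\delta\}.$$
We compute this minimum in two ways, using Theorem 4.1(a).

- A pair $(\beta,Q)$ occurs in $K$ with some $t$ if and only if it occurs with $t=N_1$, that is, if and only if it is conservative. This gives the left side of (9).
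- For fixed $t$, the slice of $K$ is the product $[\beta_{min}(t,t),1]\times\{Q:N_1\ge t\}$. Both factors of $\beta R(Q)$ are nonnegative, so its minimum on the slice is $\beta_{min}(t,t)f(t)$. This gives the right side of (9).

The triple $(t^*,\beta^*,Q^*)$ lies in $K$ and attains the minimum, which proves (a). ∎

### C.2. Proof of Optimality

Conservative mechanisms are private by Theorem 4.1(a) and (b), which gives the first inequality in (10). For the second, let $(\beta,Q)$ be any private mechanism. It suffices to find a conservative mechanism with loss at most $L(\beta,Q)+1/d$. If $d=2$, uniform noise with weight $1$ is conservative and has loss at most $1/2$. So assume $d\ge3$.

Choose $i$ with $Q_i=N_1$, and put $g=N_2-N_1$. Since $d-1$ entries of $Q$ are at least $N_2$, we have $g\le1/(d-1)$. Define
$$Q'=\frac{Q+g\,\mathbf e_i}{1+g},\qquad \beta'=\frac{\beta+\beta g}{1+\beta g}\in[0,1],\qquad \eta=\frac{\beta g}{1+\beta g}\le\frac1d .$$
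For every $P\in\Delta_d$,
$$(1-\beta')P+\beta'Q'=(1-\eta)\big((1-\beta)P+\beta Q\big)+\eta\,\mathbf e_i. \tag{13}$$
Thus $(\beta',Q')$ amounts to running $(\beta,Q)$ and independently overwriting each sample with $i$ with probability $\eta$. It is private by data processing. The two smallest entries of $Q'$ are equal, so it is conservative by the converse in Theorem 4.1(b). Finally, (13) moves each synthetic distribution by at most $\eta$ in total variation. The triangle inequality gives
$$L(\beta',Q')\le L(\beta,Q)+\eta\le L(\beta,Q)+\frac1d, \tag{14}$$
which proves (b). ∎

## D. Details of Remark 4.3

**The relative bound:** For $x\in[0,1]$ we have $\min\{x+\gamma,1\}\ge\gamma+(1-\gamma)x$. Averaging the terms of (12) over the $d$ singletons therefore gives $R(Q)\ge\gamma(1-1/d)$. In App. C.2 it follows that
$$\eta\le\frac{\beta}{d-1}\le\frac{d}{\gamma(d-1)^2}\,L(\beta,Q).$$
Substituting this in (14) and taking the infimum over private mechanisms proves (11). ∎

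**The limit of the thresholds:** Fix $n,m,\varepsilon,\delta$. If $\beta<\beta_{min}(0,0)$, then $H(\beta,0,0)>\delta$, so $H(\beta,s,s)>\delta$ for all small $s$. With Theorem 4.1(a), this shows that $\beta_{min}(s,s)\to\beta_{min}(0,0)$ as $s\downarrow0$. For $d\ge3$ and every $Q$, both thresholds in Remark 4.3 lie between $\beta_{min}(s,s)$ and $\beta_{min}(0,0)$, where $s=1/(d-1)$. Their difference therefore tends to zero uniformly in $Q$. ∎

## E. Proof of Corollary 4.4

For $\gamma=1$, equation (12) reads $R(Q)=1-N_1$. The uniform distribution therefore solves (8) for every $t$, with $f(t)=1-1/d$. Since $\beta_{min}(t,t)$ is non-increasing, we may take $t^*=1/d$ in Theorem 4.2(a). ∎
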